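# Learning Equality of Opportunity in Rankings at a Near-Parametric Rate under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn group-wise score transformations that satisfy equality of opportunity under the ranking they themselves produce. The weighted CDF transformation of Nandy et al. solves this problem at the population level, for homogeneous position bias and independent candidates. We remove both restrictions and give finite-sample guarantees. For every monotone click model, every joint law of the candidates and any fixed number of groups, a polynomial-time algorithm learns strictly increasing transformations from $n$ queries with expected fairness gap $O(\log n/\sqrt n)$. This is minimax optimal up to the logarithm, even though uniform convergence fails for this class of transformations. For truncated rankings, a single-pass algorithm attains the same rate without monotonicity of the click model, and also gives each group any prescribed share of the clicks.

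## 1 Introduction

Equality of opportunity (EO) [11] asks that the scores of items with a positive response have the same distribution in all protected groups. In a recommender system the response is a click, and clicks depend on the ranking. Transforming the scores therefore changes the labels against which the transformation is judged, as in performative prediction [15].

The closest earlier result is Theorem 1 of Nandy et al. [13], which also appears in the later version [14]. It corrects for this feedback by applying to each group the CDF of its clicked scores, weighted by inverse position bias. It assumes that the position bias is the same for all queries and documents, and it uses population CDFs. Its proof also treats the position of a document, given its transformed score, as independent of its group and label. This holds for i.i.d. candidates. We show in Section 2 that a constant gap can remain otherwise.

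Other work does not provide a finite-sample substitute. Cui et al. [6] and Rastogi and Joachims [16] merge group-wise rankings, as we do, but their labels do not react to the merge. Vogel et al. [18] prove generalization bounds for fixed labels through uniform convergence, which fails in our setting.

Our main result, in Section 3, is a distribution-free $\log n/\sqrt n$ guarantee for full rankings. It rests on a fractional merge that is stable under changes to the data and can be rounded without overfitting. Section 4 treats truncated rankings under a larger class of click models, and Section 5 gives the lower bound. Proofs are in the Appendix.

## 2 Equality of opportunity with dependent candidates

**Notations.** There are $M\ge2$ groups. A query $\omega$ has at most $K$ documents. Document $i$ has a group $C_i$, a score $s_i$ and a *response function* $y_i(A)\ge0$, where $A$ is the ordered list of documents placed above $i$.

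We assume that clicks do not depend on the order of the documents below. Given the groups and scores, the mean of $y_i(A)$ is the click probability of $i$ divided by a fixed constant $B$. This constant is chosen so that
$$\sum_i\max_A y_i(A)\le1 .$$

The learner observes i.i.d. queries, including their response functions. Scores have continuous marginal laws, and two documents of the same group never tie. The joint law within a query is otherwise arbitrary.

For example, suppose that document $i$ was logged at position $\gamma_i$ with click $Y_i$, under known position weights $1=w_1\ge\dots\ge w_K>0$. Inverse propensity weighting [12] gives
$$y_i(A)=\frac{Y_i\,w_{|A|+1}}{B\,w_{\gamma_i}},\qquad B=K/w_K. \tag{1}$$
This uses the same data as [13], but the weights may now vary with the query and the document. Another example is the cascade model $y_i(A)=r_i\prod_{j\in A}(1-r_j)$, with attraction probabilities $r_i$ available on the training queries.

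**Definition 1 (EO gap).** A post-processing is *order-preserving* if $\tilde s_i=\psi_{C_i}(s_i)$ with every $\psi_c$ strictly increasing. Let $A_i$ be the list above $i$ when a new query is ranked by $\tilde s$, and put
$$N_c(u)=\mathbb E\sum_{i:\,C_i=c}y_i(A_i)1_{\{\tilde s_i>u\}},\qquad N_c=N_c(-\infty).$$
The gap is
$$\operatorname{gap}(\tilde s)=\max_{c,d}\sup_u\left|\frac{N_c(u)}{N_c}-\frac{N_d(u)}{N_d}\right|,$$
with value 1 if some $N_c$ vanishes.

A zero gap is the EO condition of [13, Definition 2]. Order preservation excludes trivial solutions such as constant scores.

### 2.1 Two obstacles

**The weighted CDF can be inconsistent.** Let $w=(1,1/2)$, let all documents be relevant, and let each query contain two documents from a single group. In group 1 the scores are $U$ and $U+1/2$, with $U$ uniform on $[0,1/2]$. In group 2 they are independent and uniform on $[0,1]$. The stated assumptions of [13] hold, and both weighted CDFs are the identity. Yet the fractions of clicks with score above $1/2$ are $2/3$ and $7/12$.

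**Order-preserving maps can overfit.** Let each query contain one document from each of two groups, with a common uniform score. A small perturbation of the identity can put group 2 first on every training query, while putting group 1 first on a new query with probability arbitrarily close to 1. Restricting to merges of $L$ score bins and taking a union bound gives an error of order $1/L+\sqrt{L/n}$, which is at best $n^{-1/3}$.

### 2.2 Bins and merges

Given $h\in(0,1)$, we use a pilot sample of $n$ queries to cut the score line of each group into intervals, called bins. Each bin holds $\lfloor nh/4\rfloor$ pilot documents, except that the last may hold fewer. Group $c$ has bins $(c,1),\dots,(c,L_c)$, numbered from the highest scores. Let $L=\sum_cL_c$.

**Lemma 1.** *If $nh\ge100\log(MKn)$, then $L\le M+8K/h$. Moreover, with probability at least $1-1/n$, every bin has probability at most $h$ of containing a document of a new query.*

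A *merge* is an ordering of all bins that respects the order within each group. It defines the order-preserving score $\tilde s=-\rho+(1+e^{-s})^{-1}$, where $\rho$ is the rank of the document's bin.

## 3 A stable algorithm for full rankings

**Assumption 1.**

1. *(Monotonicity)* The response $y_i(A)$ depends only on the set of documents in $A$, and does not increase when that set grows.
2. *(Visibility)* For a known $\kappa>0$, each group $c$ has $N_c\ge\kappa$ when it is placed, in score order, below all other groups.

Both examples of Section 2 are monotone. Individual positions may have click probability zero. For (1) with $K$ documents per query, one can take $\kappa=w_K^2\min_c\mathbb P(C=c,Y(1)=1)$, where $Y(1)$ is the counterfactual click at position 1.

**Theorem 1.** *Under Assumption 1, for $n\ge2$, Algorithm 1 uses $(M+3)n$ queries and returns an order-preserving $\tilde s$ with*
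$$\mathbb E\operatorname{gap}(\tilde s)\le \operatorname{poly}(M,1/\kappa)\,\frac{\sqrt K\,\log n}{\sqrt n}.$$
*The polynomial is universal. For fixed $M$, the number of arithmetic operations and response evaluations is polynomial in $n$ and $K$.*

The expectation is over training, and the deployed transformation is deterministic. In the i.i.d. setting, the conclusion of [13] about positions follows at the same rate.

**Corollary 1.** *Suppose also that each query consists of $K$ i.i.d. documents. Suppose that a document at position $j$ is clicked with probability $w_jY(1)$, with homogeneous weights as in (1). Let $\tilde\gamma$ be the position under $\tilde s$. Then for all $j,c,d$,*
$$\big|\mathbb P(\tilde\gamma>j\mid C=c,Y(1)=1)-\mathbb P(\tilde\gamma>j\mid C=d,Y(1)=1)\big|\le \frac{2\operatorname{gap}(\tilde s)}{w_K}.$$

### 3.1 A fractional merge

For a bin $b=(c,\ell)$ and $x\in\prod_d\{0,\dots,L_d\}$, place above each document of $b$ the higher-scored documents of group $c$ and the first $x_d$ bins of every group $d\ne c$. Let $a_b^\omega(x)$ be the resulting total response of bin $b$ in query $\omega$. Write $a=\mathbb Ea^\omega$, and $\hat a$ for a sample mean.

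These families are *tables*. A table $g$ consists of nonnegative, nonincreasing functions $g_b$, with $g_{(c,\ell)}$ independent of $x_c$, such that
$$\|g\|:=\sum_b\max_x|g_b(x)|\le1 .$$
We extend each $g_b$ to real arguments by $g_b(z)=\mathbb E g_b(X)$, where the $X_d$ are independent unbiased roundings of the $z_d$ to adjacent integers.

**The sweep.** Give each bin $b$ a sequence of $n$ formal *slices* $(b,1),\dots,(b,n)$. These are the moments at which the whole bin may be inserted into the merge. Set $\eta=72M\log n/(\kappa n)$.

Given a table $g$ and rates $m\in[\kappa,2]^M$, start with $z=0$ and one clock per group, set to zero. Repeatedly select the unfinished group $c$ with the smallest clock, breaking ties by index. Its next slice $(b,j)$ starts at the current value $T(b,j)$ of that clock and lasts
$$\operatorname{dur}_{b,j}(z)=\frac1{m_c}\left(\frac{g_b(z)}n+\frac{\eta}{n+1-j}\right). \tag{2}$$
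Advance the clock by this amount and increase $z_c$ by $1/n$. Let $\tau_c$ be the final value of clock $c$.

A choice $J=(J_b)$ of one slice per bin defines a merge: bin $b$ is *released* at slice $(b,J_b)$, and bins are ranked in order of release. For independent uniform $J_b$, the first term of (2) makes group $c$ collect clicks at rate about $m_c$. Approximate EO then holds on average if all clocks finish together. The second term regularizes the sweep.

> **Algorithm 1.** Input: $M+3$ independent samples of $n$ queries.
>
> 1. Build bins from sample 1, with $h=\sqrt{K/n}\,\log n$.
> 2. On the mean table of sample 2, run the sweep for every $m$ in the regular grid of $(n+1)^M$ points in $[\kappa,2]^M$. Keep an $m$ that minimizes $\max_c|\tau_c-1|$.
> 3. Run the sweep with this $m$ on the mean table of sample 3.
> 4. For $c=1,\dots,M$, use sample $3+c$ to choose the $J_b$ of group $c$ by balanced rounding (Lemma 3, with the vectors defined in the proof of Claim 4).
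> 5. Return the resulting merge.

Three known ideas enter the analysis. The stability of the sweep is an approximate form of the principle that monotone, translation-equivariant maps are nonexpansive [5]. The generalization step adapts the second-moment argument of Feldman and Vondrák [10] to a sensitivity that is small only on average. The rounding follows Bárány and Grinberg [1] and the fast cube method [7, 4].

## 4 A single-pass algorithm for truncated rankings

When only the top of the ranking matters, the clocks need not finish together. We can then drop Assumption 1 and choose the rates freely.

Fix a probability vector $m$ with $m_{\min}=\min_cm_c>0$. Call a cutoff $u_0$ *admissible* if all transformed scores of at least one group lie above it, and define
$$\Delta=\max_{c,d}\sup_{u\ge u_0}\left|\frac{N_c(u)}{m_c}-\frac{N_d(u)}{m_d}\right|.$$

**Theorem 2.** *For arbitrary response functions and $n\ge2$, Algorithm 2 uses $2n$ queries and returns an order-preserving $\tilde s$ and an admissible cutoff with*
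$$\mathbb E\Delta\le \frac{C_0\log(MKn)}{m_{\min}\sqrt n},$$
*where $C_0$ is an absolute constant. It evaluates the response of each training document at most once.*

**Corollary 2.** *Suppose that only the first $k$ positions receive clicks and that every query has at least $k$ candidates from each group. Suppose also that $\sum_cN_c\ge\mu>0$ for all order-preserving maps. Then, without applying the cutoff,*
$$\operatorname{gap}(\tilde s)\le\frac{4\Delta}\mu,\qquad \left|\frac{N_c}{\sum_dN_d}-m_c\right|\le\frac{m_c\Delta}\mu .$$

Taking $m_c\propto\mathbb P(C=c,Y(1)=1)$ therefore gives, up to these errors, both EO and the group fairness parity of [17] and [13, Corollary 1].

> **Algorithm 2.** Input: two independent samples of $n$ queries.
>
> 1. Build bins from sample 1, with $h=\log(MKn)/\sqrt n$. Put $D=1+\lfloor\log_2L\rfloor$.
> 2. For each $c$, attach an independent Laplace variable of scale $\beta=2D/(nh)$ to each dyadic interval in $\{1,\dots,L_c\}$. Let $Z_{c,\ell}$ be their sum over the dyadic decomposition of $\{1,\dots,\ell\}$.
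> 3. Start from an empty list of bins. Let $\ell_c$ count the listed bins of group $c$, and let $\hat F_{c,\ell_c}$ be their total response under the listed order, averaged over sample 2. Repeatedly append the next bin of a group that minimizes $(\hat F_{c,\ell_c}+Z_{c,\ell_c})/m_c$.
> 4. Once a group is exhausted, place the cutoff there and append the remaining bins group by group.

The noise is that of the binary tree counter [9, 3]. We use it to prevent overfitting, following [8, 2].

## 5 A lower bound

**Theorem 3.** *For every $M\ge2$ and every learner that uses $n$ queries and returns an order-preserving map, some distribution satisfying Assumption 1 with $\kappa=1/(2M)$ forces*
$$\mathbb E\operatorname{gap}(\tilde s)\ge\frac1{24\sqrt n}.$$
*The same bound holds for $\mathbb E\Delta$, with $m$ uniform, if the learner also returns an admissible cutoff.*

## 6 Conclusion

For fixed $M$, $K$ and $\kappa\le1/(2M)$, the sample complexity of reaching an EO gap $\varepsilon$ under Assumption 1 is $\varepsilon^{-2}$, up to logarithmic factors. Neither homogeneous position bias nor independent candidates are needed.

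We do not know whether the factors $\log n$ and $\sqrt K$ in Theorem 1 are necessary, or whether its rate holds for full rankings without monotonicity. The grid search in Algorithm 1 is exponential in $M$, whereas Algorithm 2 needs no search.

## Broader impact

Candidates retrieved for one query tend to resemble each other, so guarantees that allow dependence are closer to deployed systems. Our guarantees require unbiased response estimates and a stable query distribution. They also treat clicks as the measure of qualification, and so they inherit any prejudice expressed through clicks.

## A Appendix

### A.1 Two elementary tools

The first tool is the Rademacher–Menshov argument.

**Lemma 2.** *Let $p_\ell,\lambda\ge0$. Suppose that $\mathbb E(\sum_{\ell\in I}\zeta_\ell)^2\le\sum_{\ell\in I}p_\ell+|I|^2\lambda^2$ for every interval $I\subseteq\{1,\dots,L\}$. Then*
$$\mathbb E\max_k\Big|\sum_{\ell\le k}\zeta_\ell\Big|\le(1+\log_2L)\Big(\sum_\ell p_\ell\Big)^{1/2}+4L\lambda .$$

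*Proof.* A prefix is a disjoint union of dyadic intervals, with at most one of each length $2^i\le L$. The second moments over intervals of length $2^i$ add up to at most $\sum p_\ell+L2^i\lambda^2$. The square root of this quantity bounds the expected maximum at that length. Now sum over $i$. ∎

**Lemma 3 (Balanced rounding).** *Let $v_1,\dots,v_L:\{1,\dots,n\}\to[-\rho,\rho]^M$ each have average zero. In polynomial time one can sample $J_1,\dots,J_L$, each uniformly distributed, such that*

1. *$\|\sum_{\ell\le k}v_\ell(J_\ell)\|_\infty\le2M\rho$ for every $k$;*
2. *$\operatorname{var}[\sum_\ell f_\ell(J_\ell)]\le(M+1)\sum_\ell\operatorname{var}[f_\ell(J_\ell)]$ for all real functions $f_\ell$.*

*Proof.* Maintain probability vectors $p_\ell$, initially uniform. Call $\ell$ unresolved if $p_\ell$ is not a point mass.

While at least $M+1$ indices are unresolved, take the first $M+1$ of them, and two support points $j_\ell,j'_\ell$ for each. Choose $\alpha\ne0$ with $\sum\alpha_\ell(v_\ell(j_\ell)-v_\ell(j'_\ell))=0$. Move mass $\theta\alpha_\ell$ from $j'_\ell$ to $j_\ell$, where $\theta$ is a random endpoint of its feasible interval, chosen with mean zero. Each step removes a support point, so there are at most $nL$ steps. Finally, draw the $J_\ell$ independently from the $p_\ell$.

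Each $p_\ell$ is a martingale, so $J_\ell$ is uniform. Every step, including the last, changes at most $M+1$ of the $p_\ell$. Orthogonality of martingale increments and Cauchy–Schwarz give part 2.

For part 1, the sum $\sum_{\ell\le k}\langle p_\ell,v_\ell\rangle$ is still zero when the number of unresolved indices up to $k$ is first at most $M$. Afterwards at most $M$ of its terms change, each by at most $2\rho$. ∎

### A.2 Proofs of Section 2

**Proof of Lemma 1.** We have $L\le M+Kn/\lfloor nh/4\rfloor\le M+8K/h$.

Partition each group's score line into at most $Kn+1$ cells, each containing at most $1/n$ documents of a query in expectation. If a query meets an interval with probability above $h$, then the interval contains a union of consecutive cells that is met with probability at least $h-2/n\ge h/2$.

By Chernoff's bound, such a union holds more than $nh/4$ pilot documents, except with probability $e^{-nh/16}$. In that case the interval cannot be a bin. A union bound gives failure probability at most $M(Kn+1)^2e^{-nh/16}\le1/n$. ∎

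### A.3 Proofs of Section 3

**Proof of Theorem 1.** The symbol $\lesssim$ hides a universal polynomial in $M$ and $1/\kappa$. We may assume that $h$ is below a sufficiently small inverse polynomial in these quantities. Otherwise the bound holds for any map, and the algorithm can return the original scores.

Then $n$ is large, Lemma 1 applies, $L<n$ and $Lh\lesssim K$. The total regularization satisfies
$$\Pi:=L\eta\sum_{k=1}^n\frac1k\lesssim h,\qquad \Pi\le1.$$
We condition on bins satisfying Lemma 1. The exceptional event adds at most $1/n$ to the expected gap.

The sweep processes slices in lexicographic order of (start time, group). For a group $c$ and a real $t$, let $z_T^c(t)$ record, for each $d\ne c$, the number of group-$d$ slices preceding $(t,c)$, divided by $n$. This vector is nondecreasing in $t$. For a bin $b$ of group $c$, put
$$R_b(g,T)=\frac1n\sum_{j=1}^n g_b\big(z^c_T(T(b,j))\big).$$
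This is linear in $g$. Moreover, $R_b(a,T)$ is the expected response of bin $b$ when all release slices are independent and uniform.

A *cut* $\Sigma$ is an initial segment of the sequence of slices. Let $Q_c(\Sigma,J)$ be the population response of the group-$c$ bins released in $\Sigma$. Let $\bar Q_c(\Sigma)$ be its mean over independent uniform $J_b$.

The theorem follows from four claims, proved afterwards. In Claims 2–4, $\hat a$, $T$ and $\tau$ refer to step 3 of the algorithm.

**Claim 1.** *In sweeps with inputs $(g,m)$ and $(g',m')$, corresponding start and end times differ by at most*
$$\frac{\|g-g'\|+1/n}{\kappa}+\frac{2\|m-m'\|_\infty}{\kappa^2}.$$

**Claim 2.** $\ \mathbb E\max_{c,\ell}\big|\sum_{k\le\ell}R_{(c,k)}(\hat a-a,T)\big|\lesssim h$.

**Claim 3.** $\ \mathbb E\max_c|\tau_c-1|\lesssim h$.

**Claim 4.** *The output $\hat J$ of step 4 satisfies* $\ \mathbb E\max_{c,\Sigma}|Q_c(\Sigma,\hat J)-\bar Q_c(\Sigma)|\lesssim h$.

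Write $\approx$ for equality up to an error whose supremum over all indices has expectation $\lesssim h$. Let $t_{c,\ell}$ be the end time of bin $(c,\ell)$, with $t_{c,0}=0$, and let $F_{c,\ell}=\sum_{k\le\ell}R_{(c,k)}(a,T)$. The increments of $F_{c,\ell}$ lie in $[0,h]$. Summing (2) and using Claim 2 and $\Pi\lesssim h$ gives
$$F_{c,\ell}\approx m_ct_{c,\ell}.$$

Let $t$ be the start time of the last slice of a cut $\Sigma$, with $t=0$ for the empty cut. Suppose that $\Sigma$ contains exactly $\ell$ complete bins of group $c$. Then, with indices truncated to $\{0,\dots,L_c\}$,
$$F_{c,\ell}\le\bar Q_c(\Sigma)\le F_{c,\ell}+h,\qquad t_{c,\ell-1}\le\min(t,\tau_c)\le t_{c,\ell+1}.$$
Hence $\bar Q_c(\Sigma)\approx m_c\min(t,\tau_c)$. Claims 3 and 4 now give
$$Q_c(\Sigma,\hat J)\approx m_c\min(t,1),\qquad N_c\approx F_{c,L_c}\approx m_c .$$

The documents above a threshold $u$ are those of the bins released in some cut, together with part of one more bin. So there are numbers $\theta(u)\in[0,1]$, common to all groups, and an error $\mathcal E$ with $\mathbb E\mathcal E\lesssim h$, such that
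$$|N_c(u)-m_c\theta(u)|\le\mathcal E,\qquad|N_c-m_c|\le\mathcal E$$
for all $c$ and $u$. Assumption 1 gives $N_c\ge\kappa$, so $|N_c(u)/N_c-\theta(u)|\le2\mathcal E/\kappa$. Thus $\operatorname{gap}(\tilde s)\le4\mathcal E/\kappa$.

Each sweep has $nL$ steps, and each step averages at most $2^M$ table entries. The vectors used in step 4 are sums over slices of similar averages. The running time is therefore polynomial for fixed $M$. ∎

**Proof of Claim 1.** Primes refer to the second sweep. We go through the slices in the order of the first sweep. We maintain a number $D\ge0$ such that every time assigned so far has its primed counterpart at most $D$ later. Initially $D=0$.

Consider the next slice $\sigma$, of group $c$. Let its start and end times be $t,t_+$ in the first sweep and $t',t'_+$ in the second, so that $t'\le t+D$. Put
$$\epsilon_\sigma=\|\operatorname{dur}_\sigma-\operatorname{dur}'_\sigma\|_\infty+\Big[\operatorname{dur}'_\sigma(z^c_{T'}(t'))-\operatorname{dur}'_\sigma(z^c_{T'}(t'_+))\Big]\ge0 .$$

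If $t'_+\le t+D$, the invariant persists. Otherwise, every slice counted by $z^c_T(t)$ has already been processed, so
$$z^c_T(t)\le z^c_{T'}(t+D)\le z^c_{T'}(t'_+).$$
Durations are nonincreasing in $z$. Therefore
$$t_++D\ge t'+\operatorname{dur}_\sigma(z^c_{T'}(t'_+))\ge t'_+-\epsilon_\sigma .$$
In both cases it suffices to increase $D$ by $\epsilon_\sigma$.

The bracketed terms telescope over the slices of a bin $b$, to at most $g'_b(0)/(n\kappa)$. Their total is at most $1/(n\kappa)$. The remaining terms add up to at most $\|g-g'\|/\kappa+(1+\Pi)\|m-m'\|_\infty/\kappa^2$. Exchanging the two sweeps completes the proof. ∎

In particular, deleting or replacing one query in a mean table, with the normalization $1/n$ kept, moves every time by at most
$$\delta:=\frac3{\kappa n}.$$

**Proof of Claim 2.** Condition on $m$, which is independent of sample 3. For a bin $b$ of group $c$, write $t_j=T(b,j)$ and define
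$$W_b(g,T)=\frac1n\sum_j\Big[g_b(z_T^c(t_j-2\delta))-g_b(z_T^c(t_j+2\delta))\Big].$$
This is linear in $g$. If $\|T'-T\|_\infty\le\delta$, then $z^c_{T'}(T'(b,j))$ lies between $z^c_T(t_j-2\delta)$ and $z^c_T(t_j+2\delta)$. So for every table $g$,
$$|R_b(g,T')-R_b(g,T)|\le W_b(g,T). \tag{3}$$

*Step 1: responses cannot drop abruptly.* For any sweep, put $\phi(t)=a_b(z^c_T(t))$. We show that
$$\phi(t-2\delta)\le e\,\big(\phi(t)+2M/n\big). \tag{4}$$

Fix a bin $(d,\ell+1)$ with $d\ne c$. Let $r'$ and $r$ be the numbers of its slices not yet counted at times $t-2\delta$ and $t$. The slices with $r+2\le n+1-j\le r'$ lie entirely within $[t-2\delta,t]$. By (2) and $m_d\le2$,
$$\sum_{k=r+2}^{r'}\frac1k\le\frac{4\delta}\eta\le\frac1M,\qquad\text{and hence}\qquad r'\le e^{1/M}(r+2).$$

Let $X'_d$ and $X_d$ be the random roundings of coordinate $d$ at these two times. Then $\mathbb P(X'_d\le\ell)=r'/n$ and $\mathbb P(X_d\le\ell)=r/n$. A nonincreasing function $f$ with values in $[0,1]$ is a nonnegative combination of indicators $1_{\{\cdot\le\ell\}}$ with total weight at most 1. Hence
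$$\mathbb Ef(X'_d)\le e^{1/M}\big(\mathbb Ef(X_d)+2/n\big).$$
Applying this one coordinate at a time proves (4).

*Step 2: the average sensitivity is small.* Suppose that $T$ is the sweep of a table $g$ with
$$a_b(x)\le2g_b(x)+\eta\quad\text{for all }b,x. \tag{5}$$
This inequality extends to real arguments by averaging. By (2), slice $(b,j)$ then lasts at least $\phi(t_j)/(4n)$.

Let $S(v)=\{j:\phi(t_j+2\delta)\le v<\phi(t_j-2\delta)\}$. Since $\phi$ is nonincreasing, the start times of any two slices in $S(v)$ differ by at most $4\delta$. If $v\ge4eM/n$, then (4) gives $\phi(t_j)\ge v/(2e)$ on $S(v)$, so each of these slices lasts at least $v/(8en)$. Thus $|S(v)|\le1+32e\delta n/v$, and
$$W_b(a,T)=\frac1n\int_0^1|S(v)|\,dv\le\frac{4eM+1}n+32e\delta\log n\lesssim\frac{\log n}n .$$

Now let $g$ be $1/n$ times the sum of $n-1$ or $n-2$ independent query tables. Inequality (5) is automatic where $a_b(x)\le\eta$. At any other pair $(b,x)$, Chernoff's bound shows that it fails with probability at most $e^{-n\eta/24}\le n^{-3M}$. There are at most $n^{M+1}$ pairs, and always $W_b\le1$. So for such sweeps,
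$$\mathbb E\,W_b(a,T)^2\le\lambda^2\quad\text{for all }b,\qquad\text{with }\lambda\lesssim\frac{\log n}n. \tag{6}$$

*Step 3: leaving out two queries.* Write $\hat a=\frac1n\sum_qa^q$. Let $T^q$ be the sweep with query $q$ deleted, and $T^{qr}$ the sweep with $q$ and $r$ deleted. For an interval $I$ of bins of one group, let $R_I$ and $W_I$ denote sums over $I$, and put
$$\xi_q=R_I(a^q-a,T^q),\qquad\xi_q^r=R_I(a^q-a,T^{qr}).$$

By (3), uniformly in $I$,
$$\Big|R_I(\hat a-a,T)-\frac1n\sum_q\xi_q\Big|\le\frac1n\sum_q\sum_bW_b(a^q+a,T^q).$$
Since $a^q$ is independent of $T^q$, the right side has expectation at most $2L\lambda$ by (6).

Given the other queries, $\xi_q$ and $\xi_q^r$ have mean zero. Also $0\le R_I(a^q,T^q)\le\sum_{b\in I}a_b^q(0)\le1$, so $\mathbb E\xi_q^2\le\sum_{b\in I}a_b(0)$.

For $q\ne r$, the variable $\xi_q^r$ does not involve query $r$. The products $\xi_q^r\xi_r$, $\xi_q\xi_r^q$ and $\xi_q^r\xi_r^q$ therefore have mean zero. Using (3), conditional independence given $T^{qr}$, and (6),
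$$\begin{aligned}\mathbb E\xi_q\xi_r&=\mathbb E(\xi_q-\xi_q^r)(\xi_r-\xi_r^q)\\&\le\mathbb E\big[W_I(a^q+a,T^{qr})\,W_I(a^r+a,T^{qr})\big]\\&=4\,\mathbb E\,W_I(a,T^{qr})^2\le4|I|^2\lambda^2 .\end{aligned}$$

It follows that
$$\mathbb E\Big(\frac1n\sum_q\xi_q\Big)^2\le\frac1n\sum_{b\in I}a_b(0)+4|I|^2\lambda^2 .$$
The average on the left is additive in $I$, and $\sum_ba_b(0)\le1$. Applying Lemma 2 to each group, the quantity in the claim is $\lesssim\log n/\sqrt n+L\lambda\lesssim h$. ∎

**Proof of Claim 3.** For a grid point $m$, let $\bar\tau(m)$ be the expected vector of final clocks on a sample of $n$ queries. By (2),
$$\sum_\ell\hat a_{(c,\ell)}(L_1,\dots,L_M)\le m_c\tau_c\le1+\Pi\le2 .$$
The left side has mean at least $\kappa$. So $\Phi(m)=(m_c\bar\tau_c(m))_c$ maps the grid into $[\kappa,2]^M$.

By Brouwer's theorem, the multilinear interpolation of $\Phi$ has a fixed point. By Claim 1, $\Phi$ varies by $\lesssim1/n$ over the corners of a grid cell. A corner $m^*$ of the cell containing the fixed point therefore has $\max_c|\bar\tau_c(m^*)-1|\lesssim1/n$.

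Replacing a query changes each $\tau_c(m)$ by at most $\delta$. McDiarmid's inequality and a union bound over the grid give
$$\mathbb E\max_{m,c}|\tau_c(m)-\bar\tau_c(m)|\lesssim\sqrt{\log n/n}.$$
Let $V_2$ and $V_3$ be these maxima for samples 2 and 3. Comparing the selected $m$ with $m^*$, the clocks in step 3 satisfy
$$\max_c|\tau_c-1|\le V_3+2V_2+\max_c|\bar\tau_c(m^*)-1|.$$
Taking expectations proves the claim. ∎

**Proof of Claim 4.** Consider stage $c$ and condition on everything before it. The release slices of groups $d<c$ are fixed. Throughout this stage we average over independent uniform release slices for groups $d>c$.

Divide the sequence of all slices into $L_c$ consecutive *epochs*. Epoch 1 begins at the start, and epoch $\ell\ge2$ begins at the first slice of bin $(c,\ell)$. During epoch $\ell$, all earlier bins of group $c$ have been released and no later one has. The responses of bins released in epoch $\ell$ thus depend on the choices for group $c$ only through $J_{(c,\ell)}$.

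For a query $\omega$, form the vector of these responses, totalled by group, when $J_{(c,\ell)}=j$. Subtract its average over $j$ and call the result $v^\omega_\ell(j)\in[-1,1]^M$. It vanishes unless $\omega$ has a document in bin $(c,\ell)$. Let $v_\ell$ be its population mean and $\hat v_\ell$ its mean over sample $3+c$. Stage $c$ applies Lemma 3 to the $\hat v_\ell$.

We may take $\rho$ to be the largest fraction of this sample that meets any one bin. Bounding a maximum by a sum of squares gives $\mathbb E\rho\le h+\sqrt{Lh/n}\lesssim h$. Part 1 of Lemma 3 thus controls the prefix sums of $\hat v_\ell(\hat J_{(c,\ell)})$.

Let $f_\ell$ be a fixed coordinate of $v_\ell-\hat v_\ell$. It has average zero over $j$, and $\mathbb Ef_\ell(j)^2\le h/n$ for each $j$. Applying part 2 conditionally on the sample gives, for every interval $I$,
$$\mathbb E\Big(\sum_{\ell\in I}f_\ell(\hat J_{(c,\ell)})\Big)^2\le(M+1)|I|\,\frac hn .$$
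By Lemma 2,
$$\mathbb E\max_k\Big\|\sum_{\ell\le k}v_\ell(\hat J_{(c,\ell)})\Big\|_\infty\lesssim h+\sqrt{Lh/n}\,\log n\lesssim h .$$

A cut consists of $k$ full epochs, for some $k$, and part of one more. Fixing the choices of group $c$, instead of averaging over them, changes its response vector by $\sum_{\ell\le k}v_\ell(\hat J_{(c,\ell)})$ plus a term from the partial epoch. That term is at most $h$ in each coordinate, because only queries meeting bin $(c,k+1)$ contribute to it. Summing over the $M$ stages proves the claim. ∎

**Proof of Corollary 1.** Given $\tilde s=u$, the position has law $1+\operatorname{Bin}(K-1,\mathbb P(\tilde s>u))$, independently of $C$ and $Y(1)$. Put
$$\bar w(u)=\mathbb E[w_{\tilde\gamma}\mid\tilde s=u],\qquad\pi_j(u)=\mathbb P(\tilde\gamma>j\mid\tilde s=u).$$
Let $\nu_c$ be the law of $\tilde s$ among clicked documents of group $c$. Bayes' rule gives
$$\mathbb P(\tilde\gamma>j\mid C=c,Y(1)=1)=\frac{\int(\pi_j/\bar w)\,d\nu_c}{\int(1/\bar w)\,d\nu_c}.$$
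Both integrands are nonincreasing with values in $[0,1/w_K]$. Changing $c$ therefore changes each integral by at most $\operatorname{gap}(\tilde s)/w_K$. The denominator is at least 1 and the ratio is at most 1, which gives the bound. ∎

### A.4 Proofs of Sections 4 and 5

**Proof of Theorem 2.** Since $\Delta\le1/m_{\min}$, we may assume that $h\le1/100$ and condition on bins satisfying Lemma 1. Then $D=O(\log(MKn))$.

For a merge $\Gamma$, let $f^\omega_{c,\ell}(\Gamma)\in[0,1]$ be the total response in $\omega$ of the first $\ell$ bins of group $c$. Let $\hat F_{c,\ell}(\Gamma)$ and $F_{c,\ell}(\Gamma)$ be its sample and population means. Responses depend only on the list above, so the counts used by the algorithm agree with those under its final merge.

*Step 1: stability.* Fix $\Gamma$. The algorithm outputs $\Gamma$ exactly when the numbers $\hat F_{c,\ell}(\Gamma)+Z_{c,\ell}$ satisfy a system of inequalities determined by $\Gamma$ alone.

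Replacing one query changes the vector of mean bin responses under $\Gamma$ by at most $2/n$ in $\ell_1$ norm. It therefore changes the vector of dyadic sums by at most $2D/n$. A translation of the Laplace variables cancels this change, and alters their density by a factor of at most $e^{2D/(n\beta)}=e^h$. So the probability of each output changes by a factor of at most $e^h$.

*Step 2: generalization.* We use the monitor argument of [2]. For the analysis only, select a bin $(c,\ell)$ and a sign with probability proportional to $\exp(nhG/2)$, where
$$G=\pm\big(\hat F_{c,\ell}(\Gamma)-F_{c,\ell}(\Gamma)\big).$$
This selection has entropy at most $\log(2L)$, so
$$\mathbb E\max_{c,\ell}|\hat F_{c,\ell}-F_{c,\ell}|\le\mathbb EG+\frac{2\log(2L)}{nh}.$$

Replacing a query changes the joint law of $\Gamma$ and the selection by a factor of at most $e^{2h}$, and hence by at most $2h$ in total variation. Now $G$ is the average over $q$ of $\pm(f^{\omega_q}_{c,\ell}-F_{c,\ell})\in[-1,1]$. The $q$th term has mean zero once $\omega_q$ is replaced by an independent copy in the input to the algorithm and the selection. Thus $\mathbb EG\le4h$.

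Also $\mathbb Ee^{\pm Z_{c,\ell}/(2\beta)}\le(4/3)^D$, which gives $\mathbb E\max|Z_{c,\ell}|=O(\beta D)=O(h)$. Altogether,
$$\mathcal E:=\max_{c,\ell}|\hat F_{c,\ell}+Z_{c,\ell}-F_{c,\ell}|\qquad\text{satisfies}\qquad\mathbb E\mathcal E=O(h).$$

*Step 3: balance.* Take a prefix of the merge above the cutoff, containing $\ell_c$ bins of each group $c$. If $\ell_c\ge1$, then group $c$ had the smallest noisy ratio when bin $(c,\ell_c)$ was appended. At that moment group $d$ had at most $\ell_d$ listed bins. The increments of $F$ lie in $[0,h]$, so
$$\frac{F_{c,\ell_c}}{m_c}\le\frac{F_{d,\ell_d}}{m_d}+\frac{2\mathcal E+h}{m_{\min}}.$$
This is trivial if $\ell_c=0$. A threshold inside a bin adds at most $h/m_{\min}$. Hence $\Delta\le2(\mathcal E+h)/m_{\min}$. ∎

**Proof of Corollary 2.** Every query has at least $k$ documents above an admissible cutoff, so nothing below it is clicked. The bound $\Delta$ therefore holds at all thresholds.

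Put $r_c=N_c/m_c$ and $r=\sum_dm_dr_d\ge\mu$. Then $|r_c-r|\le\Delta$, which gives the bound on click shares. If $\Delta\le\mu/2$, then $r_c\ge\mu/2$ and
$$\left|\frac{N_c(u)/m_c}{r_c}-\frac{N_d(u)/m_d}{r_d}\right|\le\frac{\Delta+|r_c-r_d|}{r_c}\le\frac{4\Delta}\mu .$$
If $\Delta>\mu/2$, the bound on the gap is trivial. ∎

**Proof of Theorem 3.** Let each query have one document, with a uniform group and an independent uniform score in $[0,1]$. Under $P_0$ its response is Bernoulli$(1/2)$. Under $P_1$ the parameter becomes $1/2+\theta$ when $C=1$ and $s>1/2$, where $\theta=1/(2\sqrt n)$. Both laws satisfy Assumption 1 with $\kappa=1/(2M)$.

The Kullback–Leibler divergence between the two samples is at most $4n\theta^2/(2M)\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Fix an order-preserving map and take $u=\psi_1(1/2)$. The ratio $N_1(u)/N_1$ equals $1/2$ under $P_0$ and $(1/2+\theta)/(1+\theta)$ under $P_1$. The ratio for group 2 is the same under both laws. So the two gaps add up to at least $\theta/3$.

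Now fix an admissible cutoff as well. Under $P_0$, some group has $N_c(u_0)/m_c=1/2$. If $\Delta<1/4$ under $P_0$, then the upper half of group 1 lies above the cutoff. Passing to $P_1$ then increases $N_1(u_0)/m_1$ by $\theta/2$ and leaves group 2 unchanged. In either case, the two values of $\Delta$ add up to at least $\theta/3$.

For each loss, integrate this inequality against the common part of the two sample laws, which has mass at least $1/2$. The two risks add up to at least $\theta/6$, so one of them is at least $\theta/12=1/(24\sqrt n)$. ∎
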